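\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\A}{\bm{\mathcal{A}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bg}{\bm{g}}
\newcommand{\be}{\bm{e}}
\newcommand{\br}{\bm{r}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bd}{\bm{\delta}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bL}{\bm{L}}
\newcommand{\one}{\bm{1}}
\DeclareMathOperator{\grad}{grad}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Convergence of HOSCF: Global convergence for generic third-order tensors and its failure at higher orders}
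\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The higher-order self-consistent field (HOSCF) algorithm of Xiao, Li and Yang seeks the best rank-one approximation of a real tensor by updating all factors at once. Its known convergence theorem is local and needs a sufficiently large spectral gap. In this paper, we show that the behavior of the unmodified algorithm is governed by the order $d$ of the tensor. For $d=3$, the computed eigenvalues never decrease in magnitude, and for a generic tensor the factors converge $q$-linearly, up to signs, to a singular tuple from every initial guess. If the dimensions also satisfy a triangle inequality, the limit is a local maximizer for almost every initial guess. For $d\le4$, HOSCF converges locally and $q$-linearly at every nondegenerate local maximizer, with no condition on the size of the gap. For every $d\geq3$, we give the exact local convergence factor at a local maximizer whose singular value is the simple dominant eigenvalue of the HOSCF matrix. Both restrictions on the order are sharp: an open set of fourth-order tensors has attracting cycles, and for each $d\ge5$ there is an open set of $2\times\cdots\times2$ tensors on which HOSCF fails to converge from almost every initial guess.
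\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Approximating a tensor by a single outer product of vectors is the simplest low-rank problem for multiway data, and it is the building block of greedy decomposition methods \cite{kolda2009,delathauwer2000}. The problem is NP-hard already for order three \cite{hillar2013}. A convergence theory for an iterative method therefore aims at two things: convergence to a stationary point from an arbitrary initial guess, and convergence to an optimal point from a good one.

The classical methods, such as the higher-order power method (HOPM) \cite{delathauwer2000} and the alternating singular value decomposition \cite{friedland2013}, update the factors in turn and increase the objective at each update. For HOPM, Uschmajew \cite{uschmajew2015} proved convergence of the whole sequence, and Hu and Li \cite{hu2018} proved a linear rate for generic tensors. The sequential updates, however, limit parallelism. Xiao, Li and Yang \cite{xiao2024} rewrote the optimality conditions as an eigenvector-dependent nonlinear eigenvalue problem (NEPv) and proposed the higher-order self-consistent field (HOSCF) algorithm, which obtains all factors from one symmetric eigenvalue problem. Their convergence theorem \cite[Theorem 4]{xiao2024} gives local $q$-linear convergence to the best rank-one approximation provided that
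\begin{equation}\label{eq:old}
\frac{C_2(d)}{\gamma_*}<1,\qquad C_2(d)=\frac{d-2}{d-1}\Big(2\sum_{m<n}\sigma_{m,n}^2\Big)^{1/2}.
\end{equation}
Here $d$ is the order, $\gamma_*$ is the gap between the two largest eigenvalues of the NEPv matrix at the solution, and $\sigma_{m,n}$ is the second singular value of the tensor contracted with the solution in all modes except $m$ and $n$. To our knowledge, this is the only convergence theorem that has been given specifically for HOSCF.

The general theory of the self-consistent field (SCF) iteration supplies part of what is missing. Contraction conditions were derived in \cite{cai2018}, and the local rate was identified with the spectral radius of a linear operator in \cite{upadhyaya2021,bai2022}; see \cite{lu2026} for recent work on local acceleration. These results do not tell at which maximizers of a tensor the spectral radius is below one. Bai and Lu \cite{bai2024} proved monotonicity and convergence of subsequences for a class of monotone NEPv, which includes a formulation for partially symmetric third-order tensors. Their iteration differs from HOSCF, and their proof uses a convex structure that HOSCF lacks. Eigenvectors of contracted tensors also drive the dynamical systems of Benson and Gleich \cite{benson2019}.

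In this paper, we replace \eqref{eq:old} by an exact local criterion and, for $d=3$, remove the need for a good initial guess. Convergence always refers to the factors up to their signs. The results are as follows.
\begin{itemize}
\item For $d=3$, the magnitude of the computed eigenvalue is nondecreasing for every tensor. For a generic tensor, HOSCF converges $q$-linearly to a singular tuple from \emph{every} initial guess. If the dimensions satisfy $I_l-1\le(I_m-1)+(I_n-1)$ for all distinct $l,m,n$, as they do for cubic tensors, the limit is a local maximizer for almost every initial guess (Theorems \ref{thm:every} and \ref{thm:generic}).
\item For $d\le4$, every nondegenerate local maximizer attracts HOSCF $q$-linearly. For all $d\ge3$, a condition on one eigenvalue gives local convergence even at degenerate maximizers, and it holds at every best rank-one approximation of a nonzero nonnegative tensor. Where the singular value is the simple dominant eigenvalue, we obtain the convergence factor in closed form (Theorem \ref{thm:local} and Corollary \ref{cor:nonneg}).
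\item The global result is false for $d\ge4$, and the unconditional local result is false for $d\ge5$. In both cases the counterexamples fill an open set of tensors (Theorems \ref{thm:four} and \ref{thm:five}).
\end{itemize}

The paper is organized as follows. Section \ref{sec:prelim} fixes the notation and recalls the algorithm. Section \ref{sec:map} relates one HOSCF step to the gradient and Hessian of the objective. Sections \ref{sec:local} and \ref{sec:global} contain the local and the global convergence analysis. Section \ref{sec:examples} presents exact examples, and Section \ref{sec:conclusions} concludes.

\section{Preliminaries}\label{sec:prelim}

Let $\A\in\R^{I_1\times\cdots\times I_d}$ with $d\ge3$ and all $I_n\ge2$, and put $N=\sum_nI_n$ and $P=\prod_nI_n$. A vector $\bx\in\R^N$ is split into blocks $\bx^{(n)}\in\R^{I_n}$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\be_j$ for the coordinate vectors, and $\one$ for the vector of ones. Let $\M$ be the set of $\bu\in\R^N$ whose blocks are all unit vectors. Its tangent space $T_{\bu}$ consists of the $\bd$ with $\bd^{(n)}\perp\bu^{(n)}$ for all $n$, and $\Pi_{\bu}$ is the orthogonal projection onto $T_{\bu}$.

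The best rank-one approximations of $\A$ are the tensors $f(\bu)\,\bu^{(1)}\circ\cdots\circ\bu^{(d)}$ for which $\bu$ maximizes $|f|$ on $\M$, where
\[
f(\bu)=\A\times_1\bu^{(1)}\cdots\times_d\bu^{(d)}.
\]
The NEPv matrix of \cite{xiao2024} is
\[
\bJ(\bu)=\frac{1}{d-1}\nabla^2f(\bu).
\]
Its diagonal blocks vanish, and its $(m,n)$ block is $1/(d-1)$ times the contraction of $\A$ with the $\bu^{(k)}$, $k\ne m,n$. Multilinearity gives $\bJ(\bu)\bu=\nabla f(\bu)$, so the Riemannian gradient of $f$ on $\M$ is
\[
\br(\bu)=\bJ(\bu)\bu-f(\bu)\bu\in T_{\bu}.
\]
A zero of $\br$ is called a \emph{singular tuple}, with singular value $|f(\bu)|$. By a \emph{local maximizer} we mean a local maximizer of $|f|$ on $\M$ with $f\neq0$.

An eigenvalue of a symmetric matrix $\bJ$ is \emph{dominant} if its magnitude is $\|\bJ\|$. We speak of a \emph{simple dominant eigenvalue} if there is exactly one, counted with multiplicity and over both signs. Given $\bu_k\in\M$, HOSCF \cite[Algorithm 1]{xiao2024} computes a unit vector $\bx_{k+1}$ and a point $\bu_{k+1}\in\M$ such that
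\begin{equation}\label{eq:hoscf}
\bJ(\bu_k)\bx_{k+1}=\lambda_{k+1}\bx_{k+1},\qquad
|\lambda_{k+1}|=\|\bJ(\bu_k)\|,\qquad
\bx_{k+1}^{(n)}=\|\bx_{k+1}^{(n)}\|\,\bu_{k+1}^{(n)}.
\end{equation}
Any infinite sequence satisfying \eqref{eq:hoscf} is called an \emph{HOSCF sequence}. Thus ties between eigenvectors may be broken arbitrarily, and a zero block may be replaced by any unit vector.

If $\bm S$ multiplies the $n$th block by $\epsilon_n=\pm1$, then $\bJ(\bm S\bu)=(\prod_n\epsilon_n)\bm S\bJ(\bu)\bm S$. Hence the iteration is well defined modulo the signs of the blocks, and \emph{convergence is always understood up to these signs}. Near a point where the dominant eigenvalue is simple and its eigenvector has no zero block, a continuous choice of sign makes one step an analytic map, denoted by $F$. As in \cite{xiao2024}, the distance to a point $\bu_*$ is measured by
\[
\beta(\bu)=\Big(\frac1d\sum_{n=1}^d\sin^2\angle\big(\bu^{(n)},\bu_*^{(n)}\big)\Big)^{1/2}=\frac{\|\Pi_{\bu_*}\bu\|}{\sqrt d}.
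\]
Convergence is \emph{$q$-linear} if $\beta(\bu_{k+1})\le q\beta(\bu_k)$ for some $q<1$ and all large $k$.

A property holds for \emph{generic} tensors if it fails only on a semialgebraic set of measure zero, equivalently of dimension less than $P$. We use the standard rules for dimensions of semialgebraic sets and their projections \cite{bochnak1998}.

\section{The HOSCF map near a singular tuple}\label{sec:map}

In this section, $\bu_*$ is a singular tuple with $\lambda_*=f(\bu_*)\neq0$. After changing the sign of one block we may assume $\lambda_*>0$. We abbreviate $\bJ_*=\bJ(\bu_*)$, $T_*=T_{\bu_*}$ and $\Pi_*=\Pi_{\bu_*}$, and use $\bd=\Pi_*\bu$ as a local coordinate on $\M$. Define the symmetric operator
\[
\bH=\frac{d-1}{\lambda_*}\,\Pi_*\bJ_*\big|_{T_*},
\]
and let $h_{\min}$ and $h_{\max}$ be its extreme eigenvalues. The inequality in part (b) below is the block form of Hoffman's eigenvalue bound for graph colorings \cite{hoffman1970}.

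\begin{lem}\label{lem:H}
(a) The eigenvalues of $\bJ_*$ are $\lambda_*$, with eigenvector $\bu_*$, then $-\lambda_*/(d-1)$ repeated $d-1$ times, and the eigenvalues of $\bJ_*|_{T_*}=\lambda_*\bH/(d-1)$.\\
(b) $-(d-1)h_{\max}\le h_{\min}\le0\le h_{\max}$.\\
(c) $\br(\bu)=\lambda_*(\bH-\bI)\bd+O(\|\bd\|^2)$. In particular, $h_{\max}\le1$ at a local maximizer.
\end{lem}

\begin{proof}
The matrix $\bJ_*$ maps the vector with blocks $a_n\bu_*^{(n)}$ to the vector with blocks $\frac{\lambda_*}{d-1}(\sum_{m\ne n}a_m)\bu_*^{(n)}$. So $T_*^\perp$ and $T_*$ are invariant, and (a) follows.

The diagonal blocks of $\bH$ vanish, so its trace is zero and $h_{\min}\le0\le h_{\max}$. Let $\bw$ be a unit eigenvector for $h_{\min}$, let $\zeta=\exp(2\pi\mathrm{i}/d)$, and let $\bw_j$ be the complex unit vector with blocks $\zeta^{jn}\bw^{(n)}$. In the sum $\sum_{j=0}^{d-1}\bw_j^{*}\bH\bw_j$ the off-diagonal blocks cancel. Thus the sum is zero, and $0\le h_{\min}+(d-1)h_{\max}$.

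Finally, differentiating $\br=\nabla f-f\bu$ along $\bd\in T_*$ gives $(d-1)\bJ_*\bd-\lambda_*\bd$. So the Riemannian Hessian of $f$ is $\lambda_*(\bH-\bI)$, which proves (c).
\end{proof}

We call $\bu_*$ \emph{nondegenerate} if $1$ is not an eigenvalue of $\bH$, that is, if the Riemannian Hessian is nonsingular. We call it \emph{regular} if $\|\bH\|<d-1$. By Lemma \ref{lem:H}(a), regularity means that $\lambda_*$ is the simple dominant eigenvalue of $\bJ_*$. In that case $F$ is defined near $\bu_*$, and we choose its sign so that $F(\bu_*)=\bu_*$.

The next lemma shows that $F$ is, to leading order, a preconditioned gradient step. Formula \eqref{eq:L} evaluates, for HOSCF, the linearization used in \cite{upadhyaya2021,bai2022}. The estimate \eqref{eq:step} is finer, because its error is small relative to the gradient even at a degenerate point.

\begin{lem}\label{lem:step}
Let $\bu_*$ be regular. For $\bu$ near $\bu_*$, let $\bx$ be the orthogonal projection of $\bu$ onto the dominant eigenspace of $\bJ(\bu)$, and put $\bw=\bx-\bu$, $\bs=F(\bu)-\bu$ and $\br=\br(\bu)$. As $\bu\to\bu_*$,
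\begin{equation}\label{eq:step}
\bw=\bm B\Pi_*\br+o(\|\br\|),\qquad \bs=\bm B\Pi_*\br+o(\|\br\|),\qquad
\bm B=\frac1{\lambda_*}\Big(\bI-\frac{\bH}{d-1}\Big)^{-1}.
\end{equation}
In particular, $\|\bw\|$, $\|\bs\|$ and $\|\br\|$ are within constant factors of each other. Moreover,
\begin{equation}\label{eq:L}
DF(\bu_*)=\bL:=(d-2)\big((d-1)\bI-\bH\big)^{-1}\bH .
\end{equation}
\end{lem}

\begin{proof}
Let $\mu$ be the dominant eigenvalue of $\bJ=\bJ(\bu)$ and $\bm R=(\mu\bI-\bJ)^{+}$. Since $\mu$ is simple, $\bm R$ is continuous in $\bu$, and at $\bu_*$ it equals $\bm B$ on $T_*$. We have
\[
(\mu\bI-\bJ)\bw=\bJ\bu-\mu\bu=\br-(\mu-f(\bu))\bu .
\]
Because $\bw\perp\bx$ and $\bm R\bu=-\bm R\bw$, multiplication by $\bm R$ gives
\[
\bw=\bm R\br+(\mu-f(\bu))\bm R\bw .
\]
Now $\mu-f(\bu)\to0$, and $\br=\Pi_{\bu}\br=\Pi_*\br+o(\|\br\|)$. This proves the expansion of $\bw$. Normalizing the blocks of $\bx=\bu+\bw$ gives $\bs=\Pi_{\bu}\bw+O(\|\bw\|^2)$, and hence the expansion of $\bs$. Inserting Lemma \ref{lem:H}(c), we obtain $DF(\bu_*)=\bI+\lambda_*\bm B(\bH-\bI)=\bL$.
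\end{proof}

The operator $\bL$ is symmetric. Its eigenvalues are $(d-2)h/(d-1-h)$, where $h$ runs through the eigenvalues of $\bH$, and this expression increases with $h$. Therefore
\begin{equation}\label{eq:rho}
\rho:=\|\bL\|=\max\left\{\frac{(d-2)h_{\max}}{d-1-h_{\max}},\ \frac{(d-2)|h_{\min}|}{d-1+|h_{\min}|}\right\}.
\end{equation}

\section{Local convergence analysis}\label{sec:local}

We need two standard tools, and include their short proofs in the form used below. In both, $\bu_*$ is regular and $\bu_k=F^k(\bu_0)$. The first is the \L{}ojasiewicz argument of \cite{absil2005}, which was applied to HOPM in \cite{uschmajew2015}.

\begin{lem}\label{lem:loj}
Let $\phi$ be a polynomial, and suppose that for some $c,C>0$ and all $\bu\in\M$ near $\bu_*$,
\begin{equation}\label{eq:ascent}
\phi(F(\bu))-\phi(\bu)\ge c\|F(\bu)-\bu\|^2,\qquad \|\grad\phi(\bu)\|\le C\|F(\bu)-\bu\|,
\end{equation}
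where $\grad$ is the Riemannian gradient. Let $U$ be a sufficiently small ball about $\bu_*$, and let $\bu_0$ be sufficiently close to $\bu_*$. If $\phi(\bu_k)\le\phi(\bu_*)$ for as long as $\bu_0,\dots,\bu_{k-1}\in U$, then the sequence stays in $U$ and converges to an interior point of $U$ at which $\phi=\phi(\bu_*)$.
\end{lem}

\begin{proof}
By the \L{}ojasiewicz gradient inequality (see \cite{absil2005}), there are $\theta\in(0,1/2]$ and $C'>0$ with $|\phi-\phi(\bu_*)|^{1-\theta}\le C'\|\grad\phi\|$ on $U$. Put $\Delta_k=\phi(\bu_*)-\phi(\bu_k)$. While $\bu_0,\dots,\bu_k\in U$ and $\Delta_k>0$, concavity and \eqref{eq:ascent} give
\[
\Delta_k^\theta-\Delta_{k+1}^\theta\ge\theta\Delta_k^{\theta-1}(\Delta_k-\Delta_{k+1})\ge\frac{\theta c}{CC'}\|\bu_{k+1}-\bu_k\|.
\]
If $\Delta_k=0$, then $\bu_{k+1}=\bu_k$. So the length of the path is at most $CC'\Delta_0^\theta/(\theta c)$, which tends to zero as $\bu_0\to\bu_*$. By induction the sequence stays in the ball of half the radius, and it converges. At the limit $\grad\phi=0$, so $\phi=\phi(\bu_*)$ by the gradient inequality.
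\end{proof}

The second tool is the cone argument behind the stable manifold theorem.

\begin{lem}\label{lem:cone}
(a) If $\rho>1$, then $\bu_*$ has a neighborhood such that the points whose orbits never leave it form a set of measure zero.\\
(b) If $\bL$ has no eigenvalue of magnitude one, then every orbit that converges to $\bu_*$ converges $q$-linearly.
\end{lem}

\begin{proof}
For $\rho<1$, part (b) is immediate. Otherwise, in either part, the span $T'$ of the eigenvectors of $\bL$ with eigenvalues of magnitude greater than one is nonzero. Let $\rho'>1$ be the least of these magnitudes, and write $\bw=\bw'+\bw''$ with $\bw'\in T'$ and $\bw''\in T''=T_*\cap(T')^\perp$. Fix $\varepsilon\in(0,1]$. In the coordinate $\bd$, take a closed ball about $\bm0$ on which $F-\bL$ has a Lipschitz constant $\eta<\varepsilon(\rho'-1)/4$.

Let $\bw_k$ be the difference of two orbits that stay in this ball. If $\|\bw_k'\|\ge\varepsilon\|\bw_k''\|$, then $\|\bw_k\|\le2\|\bw_k'\|/\varepsilon$, and
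\[
\|\bw_{k+1}'\|\ge(\rho'-2\eta/\varepsilon)\|\bw_k'\|,\qquad
\varepsilon\|\bw_{k+1}''\|\le(1+2\eta)\|\bw_k'\|.
\]
Since $\rho'-2\eta/\varepsilon>1+2\eta$, the assumed inequality persists and $\|\bw_k'\|$ grows geometrically unless $\bw_k=\bm0$. Hence $\|\bw_k'\|\le\varepsilon\|\bw_k''\|$ for all $k$.

The closed set of points whose orbits stay in the ball therefore meets each translate of $T'$ at most once, and (a) follows from Fubini's theorem. For (b), compare the tail of the orbit with the constant orbit $\bm0$. This gives
\[
\|\bd_{k+1}\|\le(1+\varepsilon)\|\bd_{k+1}''\|\le(1+\varepsilon)\big(\|\bL|_{T''}\|+\eta\big)\|\bd_k\|,
\]
and the factor is less than one for small $\varepsilon$.
\end{proof}

We can now state the local convergence theorem. Put
\[
\kappa_d=\frac{d-1}{\max\{1,d-3\}} .
\]

\begin{thm}\label{thm:local}
Let $\bu_*$ be a local maximizer.\\
(a) If $h_{\min}>-\kappa_d$, then $\bu_*$ is regular, and every HOSCF sequence that starts sufficiently close to $\bu_*$ converges to a local maximizer with the same singular value. If $\bu_*$ is an isolated local maximizer, the limit is $\bu_*$.\\
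(b) If $\bu_*$ is regular, then $\rho$ in \eqref{eq:rho} is the exact convergence factor:
\[
\beta(F(\bu))\le\big(\rho+O(\beta(\bu))\big)\beta(\bu),\qquad
\limsup_{\bu\to\bu_*}\frac{\beta(F(\bu))}{\beta(\bu)}=\rho .
\]
Moreover, $\rho<1$ if and only if $\bu_*$ is nondegenerate and $h_{\min}>-\kappa_d$.\\
(c) If $d\le4$, the hypothesis of (a) holds if and only if $-\lambda_*$ is not an eigenvalue of $\bJ_*$. It holds at every nondegenerate local maximizer, and HOSCF then converges locally and $q$-linearly to $\bu_*$.\\
(d) If $d\ge5$, $\bu_*$ is regular and $h_{\min}<-\kappa_d$, then almost every orbit that starts in a certain neighborhood of $\bu_*$ leaves that neighborhood.
\end{thm}

\begin{proof}
(a) We have $h_{\max}\le1$ and $h_{\min}>-(d-1)$, so $\bu_*$ is regular. Let $\bs=F(\bu)-\bu$ and $\bm\sigma=\Pi_*\bs$. Both $\bu$ and $\bu+\bs$ lie in $\M$, so $\bu^T\bs=-\|\bs\|^2/2$. Taylor's formula and $\nabla f=\br+f\bu$ give
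\[
f(F(\bu))-f(\bu)=\br^T\bs-\frac{f(\bu)}2\|\bs\|^2+\frac{d-1}2\bs^T\bJ(\bu)\bs+O(\|\bs\|^3).
\]
By Lemma \ref{lem:step}, $\bs=\bm\sigma+o(\|\bs\|)$ and $\br=\bm B^{-1}\bm\sigma+o(\|\bs\|)$. Therefore
\begin{equation}\label{eq:gain}
f(F(\bu))-f(\bu)=\frac{\lambda_*}2\,\bm\sigma^T\Big(\bI+\frac{d-3}{d-1}\bH\Big)\bm\sigma+o(\|\bs\|^2).
\end{equation}
The operator in parentheses is positive definite because $h_{\min}>-\kappa_d$. Since also $\|\br\|=O(\|\bs\|)$, condition \eqref{eq:ascent} holds for $\phi=f$. Apply Lemma \ref{lem:loj} with a ball $U$ so small that $f\le\lambda_*$ on $U\cup F(U)$. The limit is an interior point of $U$ with $f=\lambda_*$, and hence a local maximizer.

(b) In the coordinate $\bd$ we have $F(\bd)=\bL\bd+O(\|\bd\|^2)$ and $\beta=\|\bd\|/\sqrt d$, which gives both formulas. The first entry in \eqref{eq:rho} is less than one exactly when $h_{\max}<1$. The second is less than one exactly when $(d-3)|h_{\min}|<d-1$. At a regular point this is equivalent to $h_{\min}>-\kappa_d$.

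(c) Here $\kappa_d=d-1$, and Lemma \ref{lem:H}(b) gives $h_{\min}\ge-(d-1)h_{\max}\ge-(d-1)$. By Lemma \ref{lem:H}(a), $h_{\min}=-(d-1)$ exactly when $-\lambda_*$ is an eigenvalue of $\bJ_*$. This is impossible if $h_{\max}<1$, and then $\rho<1$ by (b).

(d) The second entry in \eqref{eq:rho} exceeds one, so Lemma \ref{lem:cone}(a) applies.
\end{proof}

Theorem \ref{thm:local} contains the result of \cite{xiao2024}. At a maximizer, the blocks of $\bH$ satisfy $\|\bH_{mn}\|\le h_{\max}\le1$. Hence $\sigma_{m,n}=\lambda_*\|\bH_{mn}\|$ and $\gamma_*=\lambda_*(1-h_{\max}/(d-1))$. Since $\|\bH\|^2\le2\sum_{m<n}\|\bH_{mn}\|^2$, condition \eqref{eq:old} implies regularity and
\[
\rho\le\frac{(d-2)\|\bH\|}{d-1-h_{\max}}\le\frac{C_2(d)}{\gamma_*}<1 .
\]
For nonnegative tensors, local convergence needs no further hypothesis in any order.

\begin{cor}\label{cor:nonneg}
Let $\A\neq\bm0$ have nonnegative entries, and let $\bu_*$ maximize $|f|$ on $\M$. Then every HOSCF sequence that starts sufficiently close to $\bu_*$ converges to a global maximizer of $|f|$. The convergence is $q$-linear if $\bu_*$ is nondegenerate.
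\end{cor}

\begin{proof}
For complex $\bm z$, taking absolute values entrywise gives $|f(\bm z)|\le f(|\bm z|)\le\lambda_*\prod_n\|\bm z^{(n)}\|$. With $\bm z=\bu_*+\mathrm{i}t\bd$ and $\bd\in T_*$, this yields
\[
1-\tfrac{t^2}2\bd^T\bH\bd\le1+\tfrac{t^2}2\|\bd\|^2+O(|t|^3).
\]
So $h_{\min}\ge-1>-\kappa_d$, and Theorem \ref{thm:local}(a) and (b) apply.
\end{proof}

\section{Global convergence analysis for third-order tensors}\label{sec:global}

In this section, $d=3$ and $\{l,m,n\}=\{1,2,3\}$. Now $\bJ(\bu)$ is linear in $\bu$, and $\bJ(\bu)\bv=\bJ(\bv)\bu$.

\subsection{Monotonicity and convergence}

The key observation is that the norm of the Euclidean gradient of $f$ lies between two consecutive eigenvalue magnitudes.

\begin{lem}\label{lem:mono}
If one HOSCF step leads from $\bu$ to $\bv$ with eigenvalue $\lambda$, then
\begin{equation}\label{eq:mono}
\|\bJ(\bu)\|=|\lambda|\le\frac{\|\nabla f(\bv)\|}{\sqrt3}\le\|\bJ(\bv)\|.
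\end{equation}
If $\|\bJ(\bu)\|=\|\bJ(\bv)\|>0$, then
\begin{equation}\label{eq:pair}
\bJ(\bv)\bv=\lambda\bu,\qquad\bJ(\bv)\bu=\lambda\bv .
\end{equation}
\end{lem}

\begin{proof}
The unit eigenvector $\bx$ has blocks $a_n\bv^{(n)}$ with $a_n\ge0$ and $\sum_na_n^2=1$. Put $b_l=a_ma_n$ and $t_l=(\bu^{(l)})^T\nabla_lf(\bv)$, where $\nabla_lf$ is the $l$th block of $\nabla f$. Thus $t_l$ is the contraction of $\A$ with $\bu^{(l)}$, $\bv^{(m)}$ and $\bv^{(n)}$, and
\[
\lambda=\bx^T\bJ(\bu)\bx=\sum_lb_lt_l .
\]
We have $\sum_lb_l^2\le\frac13(\sum_na_n^2)^2=\frac13$ and $|t_l|\le\|\nabla_lf(\bv)\|$. The Cauchy--Schwarz inequality gives the first inequality in \eqref{eq:mono}. The second follows from $\nabla f(\bv)=\bJ(\bv)\bv$ and $\|\bv\|=\sqrt3$.

Suppose that equality holds and $\lambda\ne0$. Then all $a_n=1/\sqrt3$, each $\nabla_lf(\bv)=t_l\bu^{(l)}$, and the $t_l$ are equal, hence equal to $\lambda$. This is the first equation in \eqref{eq:pair}. Also $\bx=\bv/\sqrt3$, so $\bJ(\bv)\bu=\bJ(\bu)\bv=\lambda\bv$.
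\end{proof}

The following theorem allows degenerate and nonisolated singular tuples. A gap assumption at one accumulation point was used in a similar way by Xu \cite{xu2018} for the higher-order orthogonal iteration.

\begin{thm}\label{thm:every}
Let $d=3$, and let $\{\bu_k\}$ be an HOSCF sequence with $\bJ(\bu_0)\ne\bm0$.\\
(a) The sequence $|\lambda_k|$ is nondecreasing and has a limit $\mu_\infty>0$. Every accumulation point $\bv$ satisfies $\|\bJ(\bv)\|=\mu_\infty$, and \eqref{eq:pair} holds for some $\bu\in\M$ and some $\lambda=\pm\mu_\infty$.\\
(b) If $\bJ(\bv)$ has a simple dominant eigenvalue at one accumulation point $\bv$, then $\bv$ is a regular singular tuple with singular value $\mu_\infty$, and the whole sequence converges to $\bv$.\\
(c) The hypothesis of (b) holds if $\A$ has positive entries and $\bu_0$ has nonnegative entries.
\end{thm}

\begin{proof}
(a) Monotonicity is \eqref{eq:mono}, and boundedness follows from the compactness of $\M$. Given $\bv$, take a subsequence along which $(\bu_{k-1},\lambda_k,\bx_k,\bu_k)$ converges to $(\bu,\lambda,\bx,\bv)$. The relations \eqref{eq:hoscf} pass to the limit, and $\|\bJ(\bu)\|=\|\bJ(\bv)\|=\mu_\infty$. Lemma \ref{lem:mono} gives \eqref{eq:pair}.

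(b) By \eqref{eq:pair}, $\bJ(\bv)(\bv\pm\bu)=\pm\lambda(\bv\pm\bu)$. Since $\lambda$ and $-\lambda$ are not both eigenvalues, $\bu=\pm\bv$. So $\bv$ is a dominant eigenvector of $\bJ(\bv)$, that is, a regular singular tuple with $|f(\bv)|=\mu_\infty$.

We verify \eqref{eq:ascent} near $\bu_*=\bv$ for the polynomial $\phi=\|\nabla f\|^2/3$, using the notation of Lemma \ref{lem:step} and its proof. By \eqref{eq:mono}, $\phi(F(\bu))\ge\mu^2$. The dominant eigenvalue is separated in magnitude from the others, and $\bw$ is orthogonal to its eigenvector. Hence
\[
\phi(F(\bu))-\phi(\bu)\ge\tfrac13\bu^T(\mu^2\bI-\bJ^2)\bu=\tfrac13\bw^T(\mu^2\bI-\bJ^2)\bw\ge c\|\bs\|^2
\]
for some $c>0$. Furthermore,
\[
\nabla\phi(\bu)=\tfrac43\bJ^2\bu=\tfrac43\big(f(\bu)^2\bu+f(\bu)\br+\bJ\br\big),
\]
so $\|\grad\phi(\bu)\|=O(\|\br\|)=O(\|\bs\|)$.

The function $\phi$ does not depend on the signs of the blocks, and by \eqref{eq:mono} the values $\phi(\bu_k)$ increase to $\phi(\bv)$. Lemma \ref{lem:loj}, started at an iterate close to $\bv$, shows that the sequence converges. Its limit is the accumulation point $\bv$.

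(c) For nonnegative $\bu\in\M$, all off-diagonal blocks of $\bJ(\bu)$ are positive, so $\bJ(\bu)$ is primitive. By the Perron--Frobenius theorem, it has a simple dominant eigenvalue with a positive eigenvector. Up to signs, all iterates and all accumulation points are therefore nonnegative.
\end{proof}

\subsection{Generic tensors}

We use the following coordinates. Given a base point in $\M$, choose orthonormal bases in which all its blocks equal $\be_1$. Let $\alpha=\A_{1,1,1}$. Let $\bg_n\in\R^{I_n-1}$ collect the entries whose index exceeds one only in mode $n$, and let $\bK_{mn}=\bK_{nm}^T$ collect those whose indices exceed one exactly in modes $m$ and $n$. These are disjoint sets of entries. We write $\bK$ for the symmetric matrix with off-diagonal blocks $\bK_{mn}$ and zero diagonal blocks. For $\bx$ with blocks $(a_n,\by_n)\in\R\times\R^{I_n-1}$, the matrix $\bJ$ at the base point satisfies
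\begin{align}
2[\bJ\bx]^{(n)}&=\big(\alpha(a_l+a_m)+\bg_l^T\by_l+\bg_m^T\by_m,\ \ (a_l+a_m)\bg_n+\bK_{nl}\by_l+\bK_{nm}\by_m\big),\label{eq:Jx}\\
\bx^T\bJ\bx&=\alpha\sum_{m<n}a_ma_n+\sum_n(a_l+a_m)\bg_n^T\by_n+\sum_{m<n}\by_m^T\bK_{mn}\by_n.\label{eq:xJx}
\end{align}

\begin{lem}\label{lem:onto}
If $\by_1,\by_2,\by_3\neq\bm0$, then the linear maps $\bK\mapsto(\bK_{nl}\by_l+\bK_{nm}\by_m)_n\in\R^{N-3}$ and $\A\mapsto\bJ\bx\in\R^N$ are onto.
\end{lem}

\begin{proof}
The choice $\bK_{nm}=\bm z\by_m^T$ with $\bm z\perp\by_n$ contributes $\|\by_m\|^2\bm z$ to block $n$ and nothing to the others. The choice $\bK_{mn}=t_{mn}\by_m\by_n^T/(\|\by_m\|^2\|\by_n\|^2)$, with $t_{mn}=t_{nm}$, gives block $n$ the inner product $t_{nl}+t_{nm}$ with $\by_n$. The three pairwise sums of three numbers can be prescribed arbitrarily, so the first map is onto. For the same reason, the $\bg_n$ can be chosen to prescribe the first components in \eqref{eq:Jx}, and $\bK$ then prescribes the rest.
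\end{proof}

The nondegeneracy contained in part (c) of the next lemma is due to Hu and Li \cite{hu2018}.

\begin{lem}\label{lem:generic}
A generic third-order tensor has the following properties.\\
(a) $\bJ(\bu)\ne\bm0$ for all $\bu\in\M$.\\
(b) Equations \eqref{eq:pair} have no solution with $\bu,\bv\in\M$, $\bu\ne\pm\bv$ and $\lambda\ne0$.\\
(c) At a singular tuple with $f\neq0$, none of $1$, $2$, $-2$ is an eigenvalue of $\bH$.
\end{lem}

\begin{proof}
(a) If $\bJ(\bu)=\bm0$, then $\A\times_n\bu^{(n)}=\bm0$ for every $n$. For the smallest $I_n$, however, the mode-$n$ matricization generically has full row rank.

(b) The first equation gives $f(\bv)=\lambda(\bu^{(n)})^T\bv^{(n)}$ for each $n$. So these three inner products have a common value, which lies in $(-1,1)$ because $\bu\ne\pm\bv$. The triples $(\bv,\bu,\lambda)$ with this property form a set of dimension $(N-3)+(1+N-6)+1=2N-7$.

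Fix such a triple and take $\bv$ as the base point. The first equation in \eqref{eq:pair} prescribes $\alpha$ and the $\bg_n$, which are $N-2$ entries. By \eqref{eq:Jx} and Lemma \ref{lem:onto} with $\bx=\bu$, the second imposes $N-3$ independent conditions on $\bK$. The tensors admitting a solution thus form a set of dimension at most $P-(2N-5)+(2N-7)=P-2$.

(c) The base point is a singular tuple exactly when all $\bg_n=\bm0$, which is $N-3$ conditions, and then $\bH=\bK/\alpha$. For $h\ne0$, the equation $\det(\bK-h\alpha\bI)=0$ is one further nontrivial polynomial condition. As $\dim\M=N-3$, the exceptional tensors form a set of dimension at most $P-1$.
\end{proof}

To exclude saddle points we follow the usual route, as in \cite{lee2019,kileel2019}, which requires that preimages of null sets be null. For HOSCF we prove this under the triangle inequality
\begin{equation}\label{eq:triangle}
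I_l-1\le(I_m-1)+(I_n-1)\qquad\text{whenever }\{l,m,n\}=\{1,2,3\}.
\end{equation}

\begin{lem}\label{lem:diffeo}
Assume \eqref{eq:triangle}. For a generic third-order tensor and almost every $\bu\in\M$, the dominant eigenvalue of $\bJ(\bu)$ is simple, its eigenvector has no zero block, and $DF(\bu)$ is invertible.
\end{lem}

\begin{proof}
The pairs $(\A,\bu)$ for which the claim fails form a semialgebraic set. By Fubini's theorem, it suffices to fix $\bu$, take it as the base point, and prove the claim for almost every $\A$.

\emph{Step 1: almost everywhere, every dominant eigenvector has all $\by_n\ne\bm0$.} By symmetry, consider $n=1$. Fix all entries except $\bg_1$, $\bK_{12}$ and $\bK_{13}$, with $\alpha\ne0$. On the subspace $\by_1=\bm0$, the form \eqref{eq:xJx} does not depend on the free entries. Fix a unit vector $\bx$ that maximizes $|\bx^T\bJ\bx|$ on this subspace. The maximum is at least $|\alpha|$, the value at $\bu/\sqrt3$.

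If some dominant eigenvector lies in the subspace, then the maximum is $\|\bJ\|$, so $\bx$ is itself an eigenvector. By \eqref{eq:Jx},
\[
(a_2+a_3)\bg_1+\bK_{12}\by_2+\bK_{13}\by_3=\bm0 .
\]
This is a nontrivial linear condition on the free entries. Indeed, otherwise $a_2+a_3=0$ and $\by_2=\by_3=\bm0$, which would give $|\bx^T\bJ\bx|=|\alpha|a_2^2<|\alpha|$. Step 1 follows from Fubini's theorem.

\emph{Step 2: almost everywhere, the dominant eigenvalue is simple.} The function $\A\mapsto\|\bJ\|$ is convex, hence differentiable almost everywhere. Take a point of differentiability at which Step 1 holds. Let $\bx,\bx'$ be unit dominant eigenvectors, and let $\epsilon,\epsilon'$ be the signs of their eigenvalues. The linear functions $\A\mapsto\epsilon\bx^T\bJ\bx$ and $\A\mapsto\epsilon'\bx'^T\bJ\bx'$ both support $\|\bJ\|$ at this point, so they coincide.

The coefficients of $\bK_{mn}$ in \eqref{eq:xJx} give $\epsilon\by_m\by_n^T=\epsilon'\by_m'\by_n'^T$. Hence $\by_n'=c_n\by_n$ with $c_mc_n=\epsilon\epsilon'$ for all three pairs. This forces $c_1=c_2=c_3=:c$ and $c^2=\epsilon\epsilon'=1$. The coefficients of $\bg_n$ now give $a_l'+a_m'=c(a_l+a_m)$ for all pairs, so $\bx'=c\bx$.

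\emph{Step 3: invertibility.} Let $(\mu;\bx)$ be a simple dominant eigenpair with no zero block. Along $\bd\in T_{\bu}$, the derivative $\dot\bx$ of the eigenvector is determined modulo $\bx$ by
\[
\bJ(\bd)\bx+(\bJ-\mu\bI)\dot\bx=\dot\mu\bx .
\]
We have $DF(\bu)\bd=\bm0$ exactly when each block of $\dot\bx$ is parallel to that of $\bx$. Modulo $\bx$, this means $\dot\bx=(\bm0,\tau_2\bx^{(2)},\tau_3\bx^{(3)})$. Substitution gives a square linear system in $(\bd,\tau_2,\tau_3,\dot\mu)$. Its determinant $D(\A,\bx,\mu)$ is a polynomial, homogeneous in $\bx$. Since $\mu$ is simple, the system has no nonzero solution with $\bd=\bm0$. Thus $DF(\bu)$ is invertible if and only if $D\ne0$.

Let $W$ be the set of all $(\A,\bx,\mu)$ with $\bJ\bx=\mu\bx$ and all $\by_n\neq\bm0$. We claim that $D$ does not vanish identically on $W$. Put $t_n=I_n-1$. If $t_1+t_2+t_3$ is even, \eqref{eq:triangle} allows us to match all tangent coordinates in pairs, with $(t_m+t_n-t_l)/2$ pairs between modes $m$ and $n$. The matrix $\bK$ of this matching is nonsingular. If the sum is odd, first use the nonsingular block $\one\one^T-\bI$ on one coordinate from each mode, and match the remaining coordinates. Scale $\bK$ so that $\|\bK\|<2$, and take $\alpha=1$ and all $\bg_n=\bm0$. Then $\bu$ is a regular singular tuple, and $DF(\bu)$ is invertible by \eqref{eq:L}. A nearby tensor satisfying Step 1 proves the claim.

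Let $\Lambda_{\bx}$ be the surjective map $\A\mapsto\bJ\bx$ of Lemma \ref{lem:onto}. The rational map
\[
\Psi(\A,\bx,\mu)=\big(\A-\Lambda_{\bx}^T(\Lambda_{\bx}\Lambda_{\bx}^T)^{-1}(\Lambda_{\bx}\A-\mu\bx),\ \bx,\ \mu\big)
\]
sends a Zariski open subset of $\R^{P+N+1}$ onto $W$, and all its fibers have dimension $N$. The rational function $D\circ\Psi$ is not identically zero, so $W\cap\{D=0\}$ has dimension at most $P$. This set is invariant under scaling of $\bx$. Its projection to the space of tensors therefore has dimension at most $P-1$. Together with Steps 1 and 2, this proves the lemma.
\end{proof}

We are now in a position to prove the main result.

\begin{thm}\label{thm:generic}
The following statements hold for a generic tensor $\A\in\R^{I_1\times I_2\times I_3}$.\\
(a) For every $\bu_0\in\M$, every HOSCF sequence converges $q$-linearly to a regular and nondegenerate singular tuple $\bu_*$, and $|\lambda_k|$ increases to $|f(\bu_*)|$.\\
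(b) If $\|\bJ(\bu_0)\|$ exceeds every singular value of $\A$ other than the largest, then $\bu_*$ gives a best rank-one approximation.\\
(c) If \eqref{eq:triangle} holds, then $\bu_*$ is a local maximizer for almost every $\bu_0\in\M$.
\end{thm}

\begin{proof}
(a) Theorem \ref{thm:every} applies by Lemma \ref{lem:generic}(a). Let $\bv$ be an accumulation point. By Theorem \ref{thm:every}(a) and Lemma \ref{lem:generic}(b), it is a singular tuple with $|f(\bv)|=\|\bJ(\bv)\|>0$. Hence $\|\bH\|\le2$, and Lemma \ref{lem:generic}(c) shows that $\bv$ is regular and nondegenerate. By Theorem \ref{thm:every}(b), the sequence converges to $\bv$. The eigenvalues of $\bL$ are $h/(2-h)$ with $|h|<2$ and $h\ne1$. They are greater than $-1/2$ and different from $1$, so the convergence is $q$-linear by Lemma \ref{lem:cone}(b).

(b) The singular value of the limit is at least $|\lambda_1|=\|\bJ(\bu_0)\|$.

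(c) Nondegenerate singular tuples are isolated, so there are at most countably many possible limits. At one that is not a local maximizer, $h_{\max}>1$ and hence $\rho>1$. By Lemma \ref{lem:cone}(a), there is thus a null set $Z$ that is entered by every sequence converging to such a point. By Lemma \ref{lem:diffeo}, outside a null set the step is unique up to signs and is a local diffeomorphism. So the points from which one step can lead into a given null set again form a null set. By induction on the number of steps, the initial guesses from which $Z$ can be reached form a countable union of null sets.
\end{proof}

\section{Examples}\label{sec:examples}

In this section, we show that the restrictions on the order cannot be relaxed. All computations are exact. Identify $\R^2$ with $\mathbb C$, and let $\A_0\in\R^{2\times\cdots\times2}$ be the tensor with
\[
f(z_1,\dots,z_d)=\operatorname{Re}(z_1\cdots z_d).
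\]
Write $\bu^{(n)}=\exp(\mathrm{i}\theta_n)$ and $\omega=\sum_n\theta_n$, so that $f(\bu)=\cos\omega$. For $\bx^{(n)}=\exp(\mathrm{i}(\theta_n-\omega/2))(p_n+\mathrm{i}q_n)$, we have
\[
(d-1)\,\bx^T\bJ(\bu)\bx=\bm p^T(\one\one^T-\bI)\bm p-\bm q^T(\one\one^T-\bI)\bm q .
\]
So $1$ and $-1$ are simple eigenvalues of $\bJ(\bu)$, and all other eigenvalues have magnitude $1/(d-1)$. The eigenvectors for $\pm1$ give the steps
\begin{equation}\label{eq:branches}
F_+(\bm\theta)=\bm\theta-\frac\omega2\one,\qquad F_-(\bm\theta)=\bm\theta+\frac{\pi-\omega}2\one .
\end{equation}

\subsection{Example 1: the local criterion}

For $0<\tau<1$, let $\A_\tau=(1-\tau)\,\be_1\circ\cdots\circ\be_1+\tau\A_0$. Since $|f|\le(1-\tau)\prod_n|\cos\theta_n|+\tau$, the unique best rank-one approximation is $\be_1\circ\cdots\circ\be_1$. There $\bH=-\tau(\one\one^T-\bI)$, so $h_{\max}=\tau$ and $h_{\min}=-(d-1)\tau$. The maximizer is regular and nondegenerate, and
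\[
\rho=\max\left\{\frac{(d-2)\tau}{d-1-\tau},\frac{(d-2)\tau}{1+\tau}\right\},\qquad
\frac{C_2(d)}{\gamma_*}=\frac{(d-2)\sqrt{d(d-1)}\,\tau}{d-1-\tau}.
\]
Condition \eqref{eq:old} requires $\tau<2/(1+\sqrt6)\approx0.58$ for $d=3$, and $\tau<3/(1+4\sqrt3)\approx0.38$ for $d=4$. Theorem \ref{thm:local} covers all $\tau<1$ in both cases. For $d\ge5$ and $\tau>1/(d-3)$, on the other hand, the best rank-one approximation is unstable by Theorem \ref{thm:local}(d).

\subsection{Example 2: ties in order three}

Take $\A_0$ with $d=3$. Applying $F_-$, $F_+$ and $F_+$ in turn gives the HOSCF cycle
\[
\tfrac{\pi}{9}\one\ \longmapsto\ \tfrac{4\pi}{9}\one\ \longmapsto\ -\tfrac{2\pi}{9}\one\ \longmapsto\ \tfrac{\pi}{9}\one .
\]
On this cycle $|\cos\omega|=1/2$, so none of its points is a singular tuple. With arbitrary tie-breaking, the hypothesis of Theorem \ref{thm:every}(b) and the word ``generic'' in Theorem \ref{thm:generic} therefore cannot be omitted.

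\subsection{Example 3: attracting cycles in order four}

\begin{thm}\label{thm:four}
Let $d=4$ and all $I_n\ge3$. There is a nonempty open set of pairs $(\A,\bu_0)$ for which the HOSCF sequence is unique up to signs and approaches a cycle of period three. In particular, it does not converge.
\end{thm}

\begin{proof}
Let $\bm C=(c_{mn})$ be the symmetric $4\times4$ matrix with zero diagonal, $c_{23}=c_{24}=c_{34}=1$ and $c_{12}=c_{13}=c_{14}=1/5$. Define $\tilde{\bm C}$ by $\tilde c_{mn}=c_{kl}$, where $\{k,l,m,n\}=\{1,2,3,4\}$, again with zero diagonal. Their Perron roots are
\[
\|\bm C\|=1+\tfrac15\sqrt{28}>2>\tfrac15(1+\sqrt{76})=\|\tilde{\bm C}\|.
\]
Read the indices $j=1,2,3$ cyclically. For each $j$ and each pair $m<n$, let $\A$ have the entry $c_{mn}$ at the position with index $j+1$ in modes $m,n$ and index $j$ in the other two modes. These positions are distinct, and all other entries are zero.

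Let $\bm p_j=(\be_j,\be_j,\be_j,\be_j)$, and let $E_j\cong\R^4$ be the space of vectors whose blocks are multiples of $\be_j$. Then $3\bJ(\bm p_j)$ acts as $\bm C$ on $E_{j+1}$, as $\tilde{\bm C}$ on $E_{j-1}$, and as zero on the orthogonal complement of these spaces. Since $\bm C$ is primitive, the dominant eigenvalue $\mu$ is simple. Its eigenvector $\bx$ has blocks $a_n\be_{j+1}$ with $a_n>0$. Thus $F(\bm p_j)=\bm p_{j+1}$.

Let $\bd\in T_{\bm p_j}$. Each block of $D\bJ(\bm p_j)[\bd]\bx$ is a combination of contractions of $\A$ with $\be_j$, $\be_{j+1}$ and one block of $\bd$. A nonzero entry of $\A$ having both an index $j$ and an index $j+1$ has each of them twice. As the blocks of $\bd$ are orthogonal to $\be_j$, only their $\be_{j+1}$ components contribute, and the result lies in $E_j$. Because $\bJ(\bm p_j)$ vanishes on $E_j$, the derivative of the eigenvector is $D\bJ(\bm p_j)[\bd]\bx/\mu$. Consequently, $DF(\bm p_j)$ maps into $E_j$ and annihilates every tangent vector orthogonal to $E_{j+1}$.

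Since $E_j\perp E_{j+2}$, we obtain $DF(\bm p_{j+1})DF(\bm p_j)=\bm0$. So the third iterate $F^3$ is a contraction of a small closed ball about $\bm p_1$ into its interior. This property persists under small perturbations of $\A$, as does the simplicity of the dominant eigenvalues. The resulting attracting cycle has one point near each $\bm p_j$.
\end{proof}

Note that $f(\bm p_j)=0$. The rank-one approximations produced on these cycles are therefore close to the zero tensor.

\subsection{Example 4: almost sure failure in order five and higher}

\begin{thm}\label{thm:five}
Let $d\ge5$. For every tensor in a neighborhood of $\A_0$ in $\R^{2\times\cdots\times2}$, the initial guesses from which some HOSCF sequence converges form a set of measure zero.
\end{thm}

\begin{proof}
Modulo signs, $\M$ is the torus $(\R/\pi\mathbb Z)^d$. The maps \eqref{eq:branches} have the Jacobian $\bI-\frac12\one\one^T$, whose determinant has magnitude $d/2-1\ge3/2$.

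Let $\A$ be close to $\A_0$. By the compactness of $\M$, the largest and the smallest eigenvalue of $\bJ(\bu)$ are simple for all $\bu$, and no other eigenvalue is dominant. Their eigenvectors define two local branches $F_\pm$, uniformly $C^1$-close to \eqref{eq:branches}, and every HOSCF step follows one of them. We may thus assume that $|\det DF_\pm|\ge5/4$, and that $F_+(\bm\theta)$ and $F_-(\bm\theta)$ are at distance at least $1$ on the torus.

Cover the torus by finitely many small open sets $U$ such that both branches are injective on $U$ and at most one of the images $F_\pm(U)$ meets $U$. A sequence that stays in $U$ must always use that one branch, say $G$. The Borel set $Z$ of points whose $G$-orbits stay in $U$ satisfies $G(Z)\subset Z$. Hence
\[
\operatorname{vol}(Z)\ge\operatorname{vol}(G(Z))\ge\tfrac54\operatorname{vol}(Z),
\]
and $Z$ is a null set. A convergent sequence eventually stays in one of the sets $U$, and so enters one of these null sets. Both branches are local diffeomorphisms, so the initial guesses from which this can happen form a null set.
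\end{proof}

\section{Conclusions}\label{sec:conclusions}

In this paper, we showed that the convergence of HOSCF changes at orders four and five. In order three, a monotone quantity yields $q$-linear convergence from every initial guess for generic tensors. In order four, attracting cycles appear, but every nondegenerate local maximizer is still an attractor. From order five on, the algorithm can fail almost surely, and the stability of a regular maximizer depends on whether $h_{\min}$ lies above or below $-(d-1)/(d-3)$. We have not settled the borderline case of equality. It also remains open whether \eqref{eq:triangle} can be dropped from Theorem \ref{thm:generic}(c), and whether some rule for breaking ties gives convergence for all third-order tensors.

\end{document}
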